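\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eop}{\hfill$\square$\medskip}
\title{Sharp Growth Bounds for the Quadratic Insurance Model with Independent One-Period Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Taflin's quadratic model replaces a bound $\epsilon$ on the ruin probability by bounds on the mean and variance of the equity at each date. We determine how much growth the best choice of these bounds permits. The company has i.i.d.\ one-period results with finite moments, no dividends, no market limits and no forced exit at ruin. Let $W_n$ be the largest expected equity at date $n$ among the solutions of all quadratic problems whose solution respects the ruin bound. For underwriting levels of either sign, a non-arithmetic law, and $\epsilon$ below the one-period loss probability of the Markowitz portfolio, we prove $\log W_n\sim Cn^{1-1/\alpha}$ and identify $C$. Here $\alpha>2$ is a Cram\'er exponent. The same order holds for non-negative underwriting levels when $\epsilon$ is small, no minimal return is imposed, and there is a single contract whose claim is bounded and either zero or at least the premium. The usual choice of bounds, by Chebyshev's inequality, gives the order $n^{1/2}$. For bounded results, the ruin constraint itself allows exponential growth.

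\medskip
\noindent{\bf Classifications JEL:} C61, G11, G22
\end{abstract}

\section{Introduction}

We consider an insurance company which selects its portfolio at the dates $0,\ldots,n-1$, in view of past claims. It seeks a large expected equity at date $n$, while keeping its ruin probability below $\epsilon$. Taflin \cite{T1} makes this problem tractable by exchanging the ruin constraint for a lower bound on the mean and an upper bound on the variance of the equity at every date. Together with lower bounds on the return on equity (ROE), these define his \emph{quadratic model}. We call a choice of all these bounds a \emph{calibration}.

Theorem 2.4 of \cite{T1} uses Chebyshev's inequality and a union bound to give calibrations for which the quadratic constraints imply the ruin constraint. Both estimates are wasteful, and one may hope that a calibration adapted to the law of the claims recovers most of the loss. Our question is: \emph{how large an expected equity can the quadratic model deliver, under the best calibration compatible with the ruin constraint?}

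We answer it for i.i.d.\ one-period contracts with finite moments, without dividends, market limits or forced exit. The answer depends on the exponent $\alpha>2$ defined in (\ref{alpha}). There are three results. The first two allow underwriting levels of either sign and assume a non-arithmetic law.
\begin{itemize}
\item i) The ruin probability of a solution with annual ROE's $r_t$ is governed by $\sum r_t^\alpha$, whereas Chebyshev's inequality charges $\sum r_t^2$ (Theorem \ref{Th1}).
\item ii) For $\epsilon$ below a sharp threshold, the logarithm of the best expected equity is asymptotic to an explicit multiple of $n^{1-1/\alpha}$. A constant ROE is asymptotically optimal (Theorem \ref{Th2}).
\item iii) The order $n^{1-1/\alpha}$ persists for non-negative underwriting levels, for small $\epsilon$, no ROE requirement and one bounded contract of catastrophe type (Theorem \ref{Th3}).
\end{itemize}

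For example, take premium $1$ and a claim of size $3$ with probability $1/9$, in the setting of (iii). The calibrations of \cite{T1} give an expected equity of at best $\exp(\Theta(n^{1/2}))$. The best of all calibrations gives $\exp(\Theta(n^{2/3}))$. Writing a premium equal to one third of the current equity gives $(11/9)^n$ and never leads to ruin. Thus Theorem 2.4 of \cite{T1} can be improved in the exponent, but no improvement restores exponential growth. The exponent $2/3$ is also the limit for every single-contract law as the safety loading tends to zero (Remark \ref{Rm2}).

The cause is that a company which minimizes variances responds to a shortfall by writing more business, in proportion to the shortfall. The shortfall is then multiplied by a random factor each year. It acquires a power tail of index $\alpha$, even when the claims are bounded.

The Lagrangian theory of the quadratic model is developed in \cite{T2}. In portfolio selection, Chebyshev constraints at intermediate dates were used by Zhu, Li and Wang \cite{ZLW}, and studied further in \cite{CLL,WLL}. These works solve the problem for given parameters. The linear feedback form of the solutions is known from \cite{LN,ZLW,CLL}, and Lemma \ref{L1} only restates it in the form we need. We know of no earlier bound, uniform over calibrations, on the growth compatible with a given true ruin probability.

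Power tails of random linear recursions are due to Kesten \cite{K} and Goldie \cite{G}. For related tail phenomena in pension funding, see \cite{C,O}. For a time-homogeneous recursion, the exponential law of first passage times goes back to de Haan, Resnick, Rootz\'en and de Vries \cite{HRRV}; see also \cite{CM}. The description of the tail constant by the linear growth of the $\alpha$-th moment can be found in \cite{BDZ}. Our computation for a constant ROE is a variant of these results.

The main work is the converse, since a calibration can produce an arbitrary sequence of ROE's. We show, uniformly in this sequence, that the hazard of ruin is to first order a convex, shift-invariant functional of it. With the sign constraint the solutions need not be linear, and we use instead that their value functions have convex derivatives.

The model and the theorems are stated in \S\ref{S2}. The proofs are given in \S\ref{S3}. They do not use the existence theorems of \cite{T1,T2}.

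\section{The model and main results}\label{S2}

\subsection{The quadratic model}

Let $(\cF_t)_{t\in\mathbb N}$ be a filtration with $\cF_0$ trivial. The vector $u(t)\in\mathbb R^N$ lists the results of the $N$ unit contracts written at $t$ and settled at $t+1$. A portfolio is an adapted, square integrable, $\mathbb R^N$-valued process $\eta=(\eta(t))_{0\le t<n}$. Its equity and ruin probability are
\[
K(0)=1,\qquad K(t+1)=K(t)+\eta(t)\cdot u(t),\qquad
\Psi(\eta)=P\Big(\min_{t\le n}K(t)<0\Big).
\]
Throughout the paper we assume:
\begin{itemize}
\item $h_1$) $u(t)$ is $\cF_{t+1}$-measurable and independent of $\cF_t$. It has the law of a fixed vector $u$, with finite moments of all orders and a positive definite covariance matrix.
\item $h_2$) The Markowitz portfolio $a=(E(uu^{\top}))^{-1}E(u)$ can make a loss: $p=P(a\cdot u<0)>0$.
\end{itemize}
Hypothesis ($h_2$) holds whenever $E(u)\ne0$ and there is no arbitrage. Put
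\[
A=1-a\cdot u,\quad A_{t+1}=1-a\cdot u(t),\quad
\Pi_{s,t}=A_{s+1}\cdots A_t,\quad \Pi_t=\Pi_{0,t},
\]
where empty products equal $1$. Then $E(Au)=0$, so
\[
\rho:=E(A)=E(A^2)\in\,]0,1[.
\]
The convex function $q\mapsto E|A|^q$ is smaller than $1$ on $[1,2]$. It tends to infinity, since $P(A>1)=p>0$. Hence there is a unique $\alpha>2$ with
\begin{equation}\label{alpha}
E|A|^\alpha=1.
\end{equation}

A \emph{calibration} consists of numbers $c(t)\ge0$, $\epsilon'(t)\ge0$ and $\delta(t)>0$. It defines the following constraints, where $V$ is the variance and the labels are those of \cite{T1}:
\begin{itemize}
\item $c_3$) $E(K(t+1)-K(t))\ge c(t)E(K(t))$, for $0\le t<n$;
\item $c_4'$) $V(K(t))\le\epsilon'(t)\delta(t)^2$ and $E(K(t))\ge\delta(t)$, for $1\le t\le n$.
\end{itemize}
A \emph{solution} is a portfolio maximizing $E(K(n))$ under these constraints. The feasible set is convex and closed in $L^2$. It is bounded, since $V(K(t+1))$ dominates a positive multiple of $E|\eta(t)|^2$. So a solution exists whenever the feasible set is non-empty.

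For a feasible portfolio we write
\[
m_t=E(K(t)),\qquad r_t=m_{t+1}/m_t-1\ge0,
\]
and call $r_t$ its ROE. The quantity to be determined is
\[
W_n(\epsilon)=\sup\{m_n\;|\;\eta\text{ is a solution for some calibration and }\Psi(\eta)\le\epsilon\}.
\]
The calibration may depend on $n$, on $\epsilon$ and on the whole law of $u$. One could demand, as in \cite{T1}, that \emph{every} feasible portfolio satisfies $\Psi\le\epsilon$. By Lemma \ref{L1} this gives the same number $W_n(\epsilon)$.

\subsection{Underwriting levels of either sign}

We shall use the usual condition of renewal theory:
\begin{itemize}
\item $h_3$) The law of $\log|A|$, given $A\ne0$, is non-arithmetic, i.e.\ it is not carried by $d\mathbb Z$ for any $d>0$.
\end{itemize}

\begin{theorem}\label{Th1}
Assume ($h_1$) and ($h_2$). Every solution satisfies
\[
\Psi(\eta)\le C\sum_{t<n}r_t^\alpha .
\]
If also ($h_3$) holds and $\epsilon<1$, then every solution with $\Psi(\eta)\le\epsilon$ satisfies
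\[
\sum_{t<n}\min(r_t,1)^\alpha\le C_\epsilon .
\]
The constants $C$ and $C_\epsilon$ depend neither on $n$ nor on the calibration.
\end{theorem}

In particular, under ($h_1$)--($h_3$), a fixed positive ROE requirement forces the ruin probability of the solution to tend to $1$ as $n\to\infty$, however the variances are constrained.

For the main result, let $Y=\sum_{t\ge0}\Pi_t$ and
\[
\gamma=\lim_{x\to\infty}x^\alpha P\Big(\sup_{t\ge0}\Pi_t>x\Big),\qquad
\kappa=E\big(|Y|^\alpha-|Y-1|^\alpha\big).
\]
Under ($h_1$)--($h_3$) both constants exist and belong to $]0,\infty[$ (Lemmas \ref{L2} and \ref{L3}).

\begin{theorem}\label{Th2}
Assume ($h_1$)--($h_3$). If $0<\epsilon<p$, then
\[
\lim_{n\to\infty}\frac{\log W_n(\epsilon)}{n^{1-1/\alpha}}
=x_\epsilon:=\Big(\frac{-\log(1-\epsilon)}{\gamma\kappa}\Big)^{1/\alpha}.
\]
For $0<x<x_\epsilon$ and large $n$, the solution with constant ROE $r_t=xn^{-1/\alpha}$ satisfies $\Psi\le\epsilon$. If $\epsilon\ge p$, then $W_n(\epsilon)=\infty$ for all $n\ge1$.
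\end{theorem}

The last case corresponds to an unlimited gamble in the final period.

\begin{remark}\label{Rm1}\rm
Let $0<\epsilon<p$, and note that $p\le\rho$. Theorem 2.4 of \cite{T1} requires $\sum_t\epsilon'(t)\le\epsilon$. By (\ref{var}) below, this gives
\[
\sum_t\Big(\frac{r_t}{1+r_t}\Big)^2\le\frac{(1-\rho)\epsilon}{\rho}<1,
\]
so $\log m_n\le C\sqrt n$. By (\ref{Z2}), the constant ROE $(1-\rho)(\epsilon/\rho n)^{1/2}$ meets the requirement, so this order is attained. On the other hand, if $u$ is bounded and $\lambda>0$ is small, the portfolio $\eta(t)=\lambda K(t)a$ has $\Psi=0$ and $m_n=(1+\lambda(1-\rho))^n$. The exponent $1-1/\alpha$ lies strictly between these two.
\end{remark}

\begin{remark}\label{Rm2}\rm
Let $N=1$ and $u=\mu+u_0$, where $u_0$ has a fixed centered law and $\mu\downarrow0$. Since $a^2E(u^2)=a\mu\asymp\mu^2$, Taylor's formula gives, for each $q>2$,
\[
E|A|^q=1+\tfrac12q(q-3)a\mu+o(\mu^2).
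\]
Hence $\alpha\to3$, and the exponent $1-1/\alpha$ tends to $2/3$.
\end{remark}

\subsection{Non-negative underwriting levels}

The general model of \cite{T1} requires $\eta\ge0$. Define $W_n^+(\epsilon)$ like $W_n(\epsilon)$, for the problem of maximizing $E(K(n))$ under ($c_4'$) and $\eta\ge0$. We consider contracts of catastrophe type, where the premium is $1$ and a claim, if it occurs, is at least the premium:
\begin{itemize}
\item $h_4$) $N=1$, $u$ is bounded, $E(u)>0$, and $u\in\,]-\infty,0]\cup\{1\}$ almost surely.
\end{itemize}
Then $0<a<1$ and $A>0$. Constraint ($c_3$) holds automatically with $c(t)=0$.

\begin{theorem}\label{Th3}
Assume ($h_1$), ($h_2$) and ($h_4$). There is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and all $n\ge1$,
\[
C_\epsilon^{-1}\,n^{1-1/\alpha}\le\log W_n^+(\epsilon)\le C_\epsilon\,n^{1-1/\alpha}.
\]
The lower bound is achieved by calibrations for which every feasible portfolio satisfies $\Psi\le\epsilon$.
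\end{theorem}

In the example of the introduction $a=1/2$, and $A$ equals $1/2$ or $2$ with probabilities $8/9$ and $1/9$. Thus $\alpha=3$.

\begin{remark}\label{Rm3}\rm
The problem in Theorem \ref{Th3} is an instance of the general quadratic model of \cite{T1}. Take one subsidiary, no run-off, no dividends, the market limits $0$ and $\infty$, and the solvency margin $K(t)-K(0)$, for which the exit rule ($c_8$) of \cite{T1} is never triggered. The upper bound therefore limits every improvement of Theorem 2.4 of \cite{T1} in that generality. Our theorems do not cover the non-convex problem in which underwriting must stop at ruin, nor finite upper market limits. Under the sign constraint we determine only the order of growth.
\end{remark}

\section{Proofs}\label{S3}

We use two classical results. The first is Cram\'er's estimate (see \cite[Theorem 5.2]{G}). Let $B,B_1,B_2,\ldots\ge0$ be i.i.d., with $E(B^\alpha)=1$ and $E(B^\alpha\log^+B)<\infty$, and let the law of $\log B$ given $B\ne0$ be non-arithmetic. Then $x^\alpha P(\sup_jB_1\cdots B_j>x)$ has a limit in $]0,\infty[$ as $x\to\infty$. The second follows from Burkholder's inequality \cite{B}: martingale differences $d_k$ satisfy $\sum E|d_k|^\alpha\le CE|\sum d_k|^\alpha$, since $\alpha\ge2$.

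A \emph{schedule} is a finitely supported sequence $r=(r_t)_{t\ge0}$ of non-negative numbers. We put $r_t=0$ for $t<0$ and write $\|r\|=(\sum_t|r_t|^\alpha)^{1/\alpha}$. Constants $C$ may change from line to line. They never depend on $n$, the calibration or the schedule.

Given a schedule, put $m_t=\prod_{k<t}(1+r_k)$ and define the portfolio $\eta^r$ by
\begin{equation}\label{feedback}
\eta^r(t)=(b_t-K(t))\,a,\qquad b_t=m_t+\frac{m_{t+1}-m_t}{1-\rho}\ge m_{t+1}.
\end{equation}
We use this rule for all $t\ge0$, also beyond the horizon. It gives
\begin{equation}\label{Krec}
K(t+1)=K(t)+(1-A_{t+1})(b_t-K(t)),
\end{equation}
and so $E(K(t))=m_t$.

\begin{lemma}\label{L1}
Every solution under ($c_3$) and ($c_4'$) equals $\eta^r$, where $r$ is its sequence of ROE's. Conversely, every $\eta^r$ is the only feasible portfolio of a calibration with $c(t)=0$.
\end{lemma}
Proof: Let $\eta$ be any portfolio, with means $m_t$. Define $b_t$ by the formula in (\ref{feedback}) and put $\xi(t)=\eta(t)-(b_t-K(t))a$. Then
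\[
b_t-K(t+1)=A_{t+1}(b_t-K(t))-\xi(t)\cdot u(t).
\]
The two terms on the right are orthogonal, since $E(Au)=0$. Taking second moments gives
\begin{equation}\label{var}
V(K(t+1))=\rho V(K(t))+\frac{\rho}{1-\rho}(m_{t+1}-m_t)^2+E\big((\xi(t)\cdot u(t))^2\big).
\end{equation}
If $\eta$ is a solution, then $\eta^r$ has the same means and no larger variances. If $\eta\ne\eta^r$, then some $\xi(t)\ne0$, and the final variance of $\eta^r$ is strictly smaller. A small increase of $r_{n-1}$ then keeps $\eta^r$ feasible and increases $m_n$, which is a contradiction.

Conversely, given $r$, let $\delta(t)$ and $\epsilon'(t)\delta(t)^2$ be the means and variances of the equity of $\eta^r$. Suppose that a feasible portfolio agrees with $\eta^r$ before date $t$. By (\ref{var}), the two constraints at $t+1$ force $m_{t+1}=\delta(t+1)$ and $\xi(t)=0$. Induction on $t$ finishes the proof. \eop

For $\eta^r$ we introduce the relative shortfall $Z_t=1-K(t)/m_t$ and the ruin time $\tau=\inf\{t\,|\,Z_t>1\}$. Put $Q=(A-\rho)/(1-\rho)$, and define $Q_t$ from $A_t$ in the same way. Then $E(Q)=0$, and (\ref{Krec}) becomes
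\begin{equation}\label{Zrec}
Z_{t+1}=\frac{A_{t+1}Z_t+r_tQ_{t+1}}{1+r_t},\qquad Z_0=0 .
\end{equation}
Since $E(Z_t)=0$ and $E(Q^2)=\rho/(1-\rho)$, induction gives
\begin{equation}\label{Z2}
E(Z_t^2)\le\frac{\rho}{(1-\rho)^2}\min\Big(1,\sup_kr_k^2\Big).
\end{equation}
We also need the process $S$, linear in $r$, defined by
\[
S_{t+1}=A_{t+1}S_t+r_tQ_{t+1},\qquad S_0=0.
\]

Let $\phi(z)=z_+^\alpha$ if $A\ge0$ almost surely, and $\phi(z)=|z|^\alpha$ otherwise. In both cases $\phi$ is convex, of class $C^2$, and $E\phi(Az)=\phi(z)$. Let
\[
h(z)=P\Big(\sup_{t\ge0}z\Pi_t>1\Big).
\]

\begin{lemma}\label{L2}
We have $h(z)\le|z|^\alpha$. Under ($h_3$), the limit $\gamma$ exists in $]0,\infty[$ and $h(z)=\gamma\phi(z)+o(|z|^\alpha)$ as $z\to0$.
\end{lemma}
Proof: The first claim is the maximal inequality for the martingale $|\Pi_t|^\alpha$. For $A\ge0$ the second is Cram\'er's estimate.

Otherwise we use the regeneration device of \cite{G}. The numbers $\pi_\pm=E(A_\pm^\alpha)$ are positive with sum $1$. Let $B$ be the first non-negative term of $\Pi_1,\Pi_2,\ldots$. Then
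\[
E(B^\alpha)=\pi_++\pi_-^2/(1-\pi_+)=1,
\]
and the same geometric series converges for an exponent slightly above $\alpha$. If $\log B$ were carried by $d\mathbb Z$ on $\{B\ne0\}$, then $\log|A|$ would be carried by $(d/2)\mathbb Z$ on $\{A\neq0\}$. So Cram\'er's estimate applies to $B$. Since $\sup_t\Pi_t$ has the law of $\sup_{j\ge0}B_1\cdots B_j$, this settles $z\downarrow0$.

The first non-positive term $B'$ of $(\Pi_t)$ satisfies $E|B'|^\alpha=\pi_-/(1-\pi_+)=1$, and $h(-z)=Eh(z|B'|)$ for $z>0$. Dominated convergence gives the same constant for negative arguments. \eop

We next collect some moment estimates. Put $q=\alpha-1/2$ and $\theta=\|A\|_{L^q}<1$. For a process $X$ let $\nn X=(\sum_t\|X_t\|_{L^q}^\alpha)^{1/\alpha}$. Suppose that $X$ is adapted, $X_0=0$ and $|X_{t+1}|\le|A_{t+1}X_t|+|B_{t+1}|$. Then $\|X_{t+1}\|_{L^q}\le\theta\|X_t\|_{L^q}+\|B_{t+1}\|_{L^q}$, and Young's convolution inequality gives
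\begin{equation}\label{young}
\nn X\le\nn B/(1-\theta).
\end{equation}
In particular $\nn Z+\nn S\le C\|r\|$.

For $y\ge0$ define
\[
G(z,y)=E\phi(Az+yQ)-\phi(z)=E\big(\phi(Az+yQ)-\phi(Az)\big).
\]
The mean value theorem gives
\begin{equation}\label{Gb}
|G(z,y)|\le Cy(|z|+y)^{\alpha-1},\qquad|\partial_zG(z,y)|\le Cy(|z|+y)^{\alpha-2}.
\end{equation}
By H\"older's inequality, first for the expectation and then for the sum, any two processes $X,X'$ satisfy
\begin{equation}\label{lip}
\sum_tE|G(X_t,r_t)-G(X_t',r_t)|\le C\|r\|\big(\|r\|+\nn X+\nn{X'}\big)^{\alpha-2}\nn{X-X'}.
\end{equation}
The first bound in (\ref{Gb}) also holds with $|z|^\alpha$ in place of $\phi(z)$. Therefore
\[
E(|Z_{t+1}|^\alpha\,|\,\cF_t)\le|Z_t|^\alpha+Cr_t(|Z_t|+r_t)^{\alpha-1}.
\]
Summing and using $\nn Z\le C\|r\|$, we obtain, for bounded stopping times $\sigma$ and $x>0$,
\begin{equation}\label{max}
E|Z_\sigma|^\alpha\le C\|r\|^\alpha,\qquad P\Big(\sup_t|Z_t|>x\Big)\le Cx^{-\alpha}\|r\|^\alpha .
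\end{equation}

When $A\ge0$ we shall also use the inequalities
\begin{align}
E\big((z-y(1-A))_+^\alpha\big)&\ge z_+^\alpha &&(y\ge z),\label{el1}\\
(z+y)_+^\alpha-z_+^\alpha&\ge y^\alpha+\alpha y^{\alpha-1}z &&(y\ge0).\label{el2}
\end{align}
The first is trivial for $z\le0$. For $z>0$ its left side is convex in $y$ and equals $z^\alpha$ at $y=0$ and at $y=z$. In the second, the left side is convex in $z$ and the right side is its tangent at $z=0$.

The central object is the functional
\[
F(r)=\sum_tEG(S_t,r_t)=E\phi(S_\ell),
\]
where $\ell$ is any integer such that $r_t=0$ for $t\ge\ell$. The second expression shows that $F$ is convex and unchanged when the schedule is delayed.

\begin{lemma}\label{L3}
We have $0<\kappa<\infty$. Let $(\nabla r)_t=r_t-r_{t-1}$. Every schedule satisfies
\begin{gather}
C^{-1}\|r\|^\alpha\le F(r)\le C\|r\|^\alpha,\label{F1}\\
\big|F(r)-\kappa\|r\|^\alpha\big|\le C\|r\|^{\alpha-1}\|\nabla r\|.\label{F2}
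\end{gather}
If $r$ is supported by $\ell$ consecutive dates and $M\ge1$ is an integer, then
\begin{equation}\label{F3}
F(r)\ge\kappa\,\frac{(\sum_tr_t)^\alpha}{(\ell+M)^{\alpha-1}}-\frac CM\|r\|^\alpha .
\end{equation}
\end{lemma}
Proof: The upper bound in (\ref{F1}) follows from (\ref{Gb}) and $\nn S\le C\|r\|$. For the lower bound, suppose first that $A\ge0$. We have
\[
Az+yQ=(z+y)-\Big(z+\frac y{1-\rho}\Big)(1-A).
\]
So (\ref{el1}) and (\ref{el2}) give $G(z,y)\ge y^\alpha+\alpha y^{\alpha-1}z$. As $E(S_t)=0$, it follows that $F(r)\ge\|r\|^\alpha$.

In the other case $F(r)=E|S_\ell|^\alpha$, with $S_\ell=\sum_{k<\ell}r_kQ_{k+1}\Pi_{k+1,\ell}$. Taken in decreasing order of $k$, these terms are martingale differences. Their absolute $\alpha$-th moments are $r_k^\alpha E|Q|^\alpha$, and Burkholder's inequality gives the bound.

To prove (\ref{F2}), enlarge the probability space and extend $(A_t)$ to an i.i.d.\ sequence indexed by $\mathbb Z$. The stationary process $R_t=\sum_{k\le t}Q_k\Pi_{k,t}$ belongs to $L^q$ and satisfies $R_{t+1}=A_{t+1}R_t+Q_{t+1}$. The process $X_t=S_t-r_{t-1}R_t$ satisfies $X_0=0$ and
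\[
X_{t+1}=A_{t+1}X_t-(\nabla r)_tA_{t+1}R_t.
\]
By (\ref{young}), $\nn X\le C\|\nabla r\|$, and hence $\nn{(S_t-r_tR_t)_t}\le C\|\nabla r\|$. Since $G$ is homogeneous of degree $\alpha$, inequality (\ref{lip}) gives (\ref{F2}) with $\kappa_0=EG(R_0,1)$ in place of $\kappa$.

To identify $\kappa_0$, let $r$ be the indicator of $[0,\ell[$. Then $F(r)/\ell\to\kappa_0$, so $\kappa_0>0$ by (\ref{F1}). Moreover
\[
S_\ell=Y_\ell+\frac{\Pi_\ell-1}{1-\rho},\qquad Y_\ell=\sum_{k=1}^\ell\Pi_{k,\ell}=A_\ell Y_{\ell-1}+1 .
\]
The difference $S_\ell-Y_\ell$ is bounded in $L^\alpha$, and $\phi(Y_\ell)=|Y_\ell|^\alpha$. Hence $\kappa_0=\lim E|Y_\ell|^\alpha/\ell$. The variable $Y_\ell$ has the law of $\sum_{t<\ell}\Pi_t$, and $\sum_t|\Pi_t|\in L^q$. By dominated convergence,
\[
E|Y_\ell|^\alpha-E|Y_{\ell-1}|^\alpha=E\big(|Y_\ell|^\alpha-|Y_\ell-1|^\alpha\big)\to\kappa .
\]
Thus $\kappa_0=\kappa$.

Finally, let $\bar r_t=M^{-1}\sum_{0\le j<M}r_{t-j}$. Convexity and invariance under delay give $F(r)\ge F(\bar r)$. We have $\|\bar r\|\le\|r\|$ and $\|\nabla\bar r\|\le2\|r\|/M$. H\"older's inequality gives $\|\bar r\|^\alpha\ge(\sum r_t)^\alpha(\ell+M)^{1-\alpha}$. Now (\ref{F3}) follows from (\ref{F2}), applied to $\bar r$. \eop

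The next lemma identifies $\gamma F$ as the hazard of ruin. It requires no regularity of the schedule and no bound on its length.

\begin{lemma}\label{L4}
Assume ($h_3$) and fix $x>0$. Uniformly over all schedules, as $\|r\|\to0$,
\[
P\Big(\sup_tZ_t>x\Big)=\gamma x^{-\alpha}F(r)+o(\|r\|^\alpha).
\]
\end{lemma}
Proof: Put $w=\|r\|$, and let $r_t=0$ for $t\ge\ell$. Fix $0<\zeta<x_-<x<x_+$, suppose $w\le\zeta$, and let
\[
\sigma=\min\big(\ell,\inf\{t\,|\,|Z_t|>\zeta\}\big).
\]
In this proof, $C$ and $O(\cdot)$ are uniform in $\zeta$, and $o(\cdot)$ refers to $w\to0$ with the other parameters fixed. By (\ref{max}),
\begin{equation}\label{early}
E(1+|Z_\sigma|;\,\sigma<\ell)\le C_\zeta w^\alpha .
\end{equation}

\emph{Step 1: $E\phi(Z_\sigma)=F(r)+O(\zeta w^\alpha)+o(w^\alpha)$.} We have
\[
E(\phi(Z_{t+1})\,|\,\cF_t)=(1+r_t)^{-\alpha}\big(\phi(Z_t)+G(Z_t,r_t)\big).
\]
On $\{t<\sigma\}$, dropping the first factor causes an error of at most $C\zeta r_t(|Z_t|+r_t)^{\alpha-1}$. Therefore
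\[
E\phi(Z_\sigma)=\sum_{t<\ell}E(G(Z_t,r_t);\,t<\sigma)+O(\zeta w^\alpha).
\]
By (\ref{Gb}), (\ref{early}) and H\"older's inequality, removing the restriction $t<\sigma$ changes the sum by at most
\[
CP(\sigma<\ell)^{1/(2q)}\sum_tr_t\big(\|Z_t\|_{L^q}+r_t\big)^{\alpha-1}=o(w^\alpha).
\]
Next, $S_{t+1}-Z_{t+1}=A_{t+1}(S_t-Z_t)+r_tZ_{t+1}$, so $\nn{S-Z}\le Cw^2$ by (\ref{young}). By (\ref{lip}), replacing $Z$ by $S$ changes the sum by $O(w^{\alpha+1})$.

\emph{Step 2: $E|Z_\sigma|^{\alpha+1}\le C\zeta w^\alpha$ for small $w$.} Since $E|A|^{\alpha+1}>1$, there are $L\ge1$ and $\iota>0$ such that
\[
E\big(|B|^\alpha\min(|B|,L)\big)\ge1+\iota\quad\text{for }B=\frac{A+yQ}{1+y'},\quad|y|\le\iota,\quad 0\le y'\le\iota .
\]
Let $f(z)=|z|^\alpha\min(|z|,L\zeta)$ and $w\le\iota$. On $\{t<\sigma\}$ we have $f(Z_t)=|Z_t|^{\alpha+1}$ and
\[
E(f(Z_{t+1})\,|\,\cF_t)\ge(1+\iota)|Z_t|^{\alpha+1}-Cr_t^{\alpha+1}.
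\]
Indeed, if $r_t<\iota|Z_t|$, then $Z_{t+1}=Z_tB$ with $B$ of the above form. Otherwise the right side is non-positive for $C=(1+\iota)\iota^{-\alpha-1}$.

Put $H=\sum_tE(|Z_t|^{\alpha+1};\,t<\sigma)$. Summation and (\ref{max}) give
\[
\iota H\le L\zeta E|Z_\sigma|^\alpha+Cw^{\alpha+1}\le C\zeta w^\alpha .
\]
The claim follows, since
\[
E|Z_\sigma|^{\alpha+1}\le\sum_tE(|Z_{t+1}|^{\alpha+1};\,t<\sigma)\le CH+Cw^{\alpha+1}.
\]

\emph{Step 3:}
\begin{equation}\label{sand}
Eh(Z_\sigma/x_+)-o(w^\alpha)\le P\Big(\sup_tZ_t>x\Big)\le Eh(Z_\sigma/x_-)+o(w^\alpha).
\end{equation}
The level $x$ is not exceeded before $\sigma$. On $\{\sigma=\ell\}$, the probability of exceeding it, given $\cF_\sigma$, is exactly $h(Z_\sigma/x)$. On $\{\sigma=s\}$ with $s<\ell$, write
\[
Z_t=Z_s\Pi_{s,t}\,m_s/m_t+Z_t'\qquad(t\ge s).
\]
Here $Z'$ is the process (\ref{Zrec}) of the schedule $r1_{[s,\ell[}$. It is independent of $\cF_s$, and $\sup|Z'|\to0$ in probability, uniformly in $s$, by (\ref{max}). The factor $m_s/m_t$ is at most $1$, and it is $1-o(1)$ for $t-s\le w^{-1/2}$. Finally, the expectation of $\sum_{t-s>w^{-1/2}}|\Pi_{s,t}|$ is $o(1)$, because $E|A|\le\theta$.

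So on $\{\sigma<\ell\}$ the conditional probability lies between $h(Z_\sigma/x_+)$ and $h(Z_\sigma/x_-)$, up to an error $o(1)(1+|Z_\sigma|)$. With (\ref{early}), this proves (\ref{sand}).

By Lemma \ref{L2}, for each $e>0$ there is $C_e$ such that
\[
|h(z)-\gamma\phi(z)|\le e|z|^\alpha+C_e|z|^{\alpha+1}\qquad(z\in\mathbb R).
\]
Insert this in (\ref{sand}), and use Steps 1 and 2, (\ref{max}) and (\ref{F1}). Then let successively $w\to0$, $\zeta\to0$, $e\to0$ and $x_\pm\to x$. \eop

For an interval of dates $I=[s,t[$, let $Z^I$ be the process (\ref{Zrec}) of the schedule $r1_I$. Put
\[
P_I(x)=P\Big(\sup_kZ^I_k>x\Big),\qquad\chi_t=E|Z_t|.
\]

\begin{lemma}\label{L5}
For $I=[s,t[$ and $0<y<1$,
\begin{align*}
P(s<\tau\le t)&\ge P(\tau>s)P_I(1+y)-C(\chi_s+\chi_t)/y,\\
P(s<\tau\le t)&\le P(\tau>s)P_I(1-y)+C(\chi_s+\chi_t)/y .
\end{align*}
\end{lemma}
Proof: For $s\le k\le t$ we have $|Z_k-Z_k^I|\le|Z_s\Pi_{s,k}|$. In particular $E|Z^I_t|\le\chi_s+\chi_t$. Also $Z_k^I=0$ for $k\le s$, and $Z_k^I=Z_t^I\Pi_{t,k}$ for $k\ge t$. Hence
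\[
E\Big|\max_{s\le k\le t}Z_k-\sup_kZ_k^I\Big|\le\frac{2\chi_s+\chi_t}{1-\theta}.
\]
The event $\{s<\tau\le t\}$ equals $\{\tau>s,\ \max_{s\le k\le t}Z_k>1\}$, and $Z^I$ is independent of $\cF_s$. Markov's inequality gives the result. \eop

\noindent\textbf{Proof of Theorem \ref{Th1}} By Lemma \ref{L1}, a solution is $\eta^r$ with $r$ supported by $[0,n[$. The first claim follows from (\ref{max}). For the second, suppose $P(\tau>n)\ge1-\epsilon$.

We first show that, for each $\zeta\in\,]0,1[$, the number of dates with $r_t>\zeta$ is bounded in terms of $\zeta$ and $\epsilon$. Fix $\lambda>1$ with $P(A\ge\lambda)>0$, and let $M$ be a large integer. Suppose $t\ge M$ and $r_t>\zeta$, and put $I=[t-M,t[$.

The variable $Z_t^I$ is centered, independent of $\cF_{t-M}$, and has bounded variance by (\ref{Z2}). Cantelli's inequality gives $P(Z^I_t>-\zeta/4)\ge p_1$, where $p_1>0$ depends on $\zeta$ but not on $M$. Also $E|Z_t-Z_t^I|\le C\theta^M$. We can therefore fix $M$ such that $\lambda^M\zeta>4$ and
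\[
P(\tau>t-M,\ Z_t>-\zeta/2)\ge(1-\epsilon)p_1/2 .
\]
On this event,
\[
m_{t+1}-K(t)=m_t(r_t+Z_t)\ge m_tr_t/2\ge\zeta m_{t+1}/4.
\]
If $k\ge t$ and $A_{k+1}\ge1$, then (\ref{Krec}) and $b_k\ge m_{t+1}$ give
\[
m_{t+1}-K(k+1)\ge A_{k+1}(m_{t+1}-K(k)).
\]
So if moreover $A_{t+1},\ldots,A_{t+M}\ge\lambda$, then $K(t+M)<0$. It follows that
\[
P(t-M<\tau\le t+M)\ge p_2:=\tfrac12(1-\epsilon)p_1P(A\ge\lambda)^M .
\]
The sum over $t$ of the left side is at most $2M$. Hence at most $M+2M/p_2$ dates have $r_t>\zeta$.

We now treat the small terms. By Lemma \ref{L4} and (\ref{F1}), there are $\omega,p_3>0$ such that $P_I(3/2)\ge p_3$ whenever $\omega\le\|r1_I\|^\alpha\le2\omega$. Call a date $t<n$ \emph{quiet} if $r_k\le\zeta$ for $t-M'\le k\le t$. Since $\chi_{k+1}\le\theta\chi_k+Cr_k$ and $\chi_k\le C$, a quiet date satisfies
\[
\chi_t+\chi_{t+1}\le C(\zeta+\theta^{M'}).
\]
Fix $\zeta$ small, with $\zeta^\alpha\le\omega$, and $M'$ large. Lemma \ref{L5} then gives
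\[
P(s<\tau\le t)\ge(1-\epsilon)p_3/2
\]
for every interval $I=[s,t[$ of quiet dates with $\omega\le\|r1_I\|^\alpha\le2\omega$. There are at most $2/((1-\epsilon)p_3)$ disjoint intervals of this kind.

By the first part, only a bounded number of dates in $[0,n[$ are not quiet. The quiet dates therefore form a bounded number of intervals. Each can be cut into intervals of the above kind and a remainder on which $\sum r_t^\alpha<\omega$. This bounds $\sum\min(r_t,1)^\alpha$. \eop

\noindent\textbf{Proof of Theorem \ref{Th2}} If only $r_{n-1}$ is non-zero, ruin by date $n$ requires $A_n>1$. Thus $\Psi\le p$ for arbitrarily large $r_{n-1}$, which proves the last claim.

Let now $0<\epsilon<p$ and $\Lambda=-\log(1-\epsilon)$. We fix $y\in\,]0,1[$ and a large integer $J$. The symbol $o(1)$ refers to $n\to\infty$. The symbol $e_J$ denotes numbers, independent of $n$ and $r$, which tend to $0$ as $J\to\infty$ for fixed $y$.

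\emph{Lower bound.} Let $r_t=xn^{-1/\alpha}$ for $t<n$, where $0<x<x_\epsilon$. Cut $[0,n[$ at the dates $\lfloor jn/J\rfloor$ into intervals $I_1,\ldots,I_J$. Then $\sup_t\chi_t\to0$ and $\|r1_{I_j}\|^\alpha\to x^\alpha/J$. By (\ref{F2}), $F(r1_{I_j})\to\kappa x^\alpha/J$. Lemmas \ref{L4} and \ref{L5} give
\[
\liminf_{n\to\infty}P(\tau>n)\ge\Big(1-\big(\gamma\kappa(1-y)^{-\alpha}+e_J\big)\frac{x^\alpha}J\Big)^J .
\]
As $J\to\infty$ and then $y\to0$, the right side tends to $\exp(-\gamma\kappa x^\alpha)>1-\epsilon$. So $\Psi(\eta^r)\le\epsilon$ for large $n$. By Lemma \ref{L1}, $\eta^r$ is a solution, and $\log m_n\sim xn^{1-1/\alpha}$.

\emph{Upper bound.} Let $r$ be supported by $[0,n[$, with $\Psi(\eta^r)\le\epsilon$. By (\ref{Zrec}), $Z_{t+1}>1$ exactly when
\[
A_{t+1}Z_t+r_t(A_{t+1}-1)/(1-\rho)>1 .
\]
Since $\epsilon<p$, estimate (\ref{Z2}) allows us to choose $\lambda>1$ and $L$, independent of $t$ and $r$, with
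\[
P(A\ge\lambda)-P(|A_{t+1}Z_t|>L)>\epsilon.
\]
This forces $r_t\le(1+L)/(\lambda-1)$. Theorem \ref{Th1} now gives $\|r\|\le C$, and hence $\sum_t\chi_t^\alpha\le\nn Z^\alpha\le C$.

We can therefore choose integers $t_j\in[jn/J-\sqrt n,\,jn/J]$, for $1\le j\le J$, with $\chi_{t_j}=o(1)$. Put $t_0=0$, $I_j=[t_{j-1},t_j[$ and $g_j=\sum_{t\in I_j}r_t$. Call $I_j$ \emph{light} if $\|r1_{I_j}\|^\alpha\le J^{-1/2}$, and let $g$ be the sum of the $g_j$ over the light intervals.

At most $CJ^{1/2}$ intervals are not light. For large $n$, at most $CnJ^{-1/2}$ dates of $[0,n[$ thus lie outside the light intervals. H\"older's inequality gives
\begin{equation}\label{heavy}
\log m_n\le\sum_tr_t\le g+C(nJ^{-1/2})^{1-1/\alpha}.
\end{equation}
By Lemma \ref{L5},
\[
P(\tau>t_j)\le P(\tau>t_{j-1})\exp(-P_{I_j}(1+y))+o(1).
\]
Since $P(\tau>t_J)\ge1-\epsilon$, we get $\sum_jP_{I_j}(1+y)\le\Lambda+o(1)$. For a light interval, Lemma \ref{L4} and (\ref{F3}) with $M=\lfloor\sqrt n\rfloor$ give
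\[
P_{I_j}(1+y)\ge\frac{\gamma\kappa}{(1+y)^\alpha}\,\frac{g_j^\alpha}{(n/J+2\sqrt n)^{\alpha-1}}-e_J\|r1_{I_j}\|^\alpha-o(1).
\]
We sum over the light intervals and use $\sum g_j^\alpha\ge J^{1-\alpha}g^\alpha$. This yields
\[
\frac{\gamma\kappa}{(1+y)^\alpha}\,\frac{g^\alpha}{(n+2J\sqrt n)^{\alpha-1}}\le\Lambda+Ce_J+o(1).
\]
All error terms are uniform in $r$. Combine this with (\ref{heavy}), and let successively $n\to\infty$, $J\to\infty$ and $y\to0$. We obtain $\limsup n^{1/\alpha-1}\log W_n(\epsilon)\le x_\epsilon$. \eop

For the rest of the paper we assume ($h_4$) and write $\mu=E(u)$, so that $a\mu=1-\rho$. Let $\mathcal V$ be the set of strongly convex $C^1$ functions on $\mathbb R$, of at most quadratic growth, whose derivative is convex.

\begin{lemma}\label{L6}
Let $v\in\mathcal V$ and let $\beta$ be the zero of $v'$. The minimum $\tilde v(x)=\min_{y\ge0}Ev(x+yu)$ is attained at a unique point $y(x)$, and
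\[
a(\beta-x)_+\le y(x)\le(\beta-x)_+ .
\]
Moreover $\tilde v\in\mathcal V$ and $\tilde v'(x)=Ev'(x+y(x)u)$.
\end{lemma}
Proof: Since $u$ is not constant, $Ev(x+yu)$ is strongly convex in $(x,y)$. So $y(x)$ exists and is unique, and $\tilde v$ is strongly convex. Also $\min v\le\tilde v\le v$. The differentiable function $Ev(\,\cdot+y(x)u)$ touches the convex function $\tilde v$ from above at $x$. Hence $\tilde v$ is $C^1$, with the stated derivative.

The function $g(x,y)=E(v'(x+yu)u)$ is strictly increasing in $y$, and $g(x,0)=\mu v'(x)$. We have $g(x,y(x))\ge0$, with equality if $y(x)>0$. For $x\ge\beta$ this gives $y(x)=0$.

Let $x<\beta$. In $g(x,\beta-x)$, the outcome $u=1$ contributes $0$ and the outcomes $u<0$ contribute positively. So $y(x)\le\beta-x$. Next, let $z\mapsto k(z-\beta)$ be the affine function which agrees with $v'$ at $x$ and at $\beta$. By convexity it lies above $v'$ on $[x,\beta]$ and below $v'$ on $]-\infty,x]$. As $0<a<1$, it follows that
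\[
g(x,a(\beta-x))\le-k(\beta-x)E(Au)=0.
\]
So $y(x)\ge a(\beta-x)$.

It remains to show that $\tilde v'$ is convex. Let $x=(x_1+x_2)/2$ and $\bar y=(y(x_1)+y(x_2))/2$. For $j\in\{0,1\}$ the weight $1-ju$ is non-negative. Using $g(x_i,y(x_i))\ge0$ and the convexity of $v'$, we get
\begin{equation}\label{mid}
\tfrac12\big(\tilde v'(x_1)+\tilde v'(x_2)\big)\ge E\big(v'(x+\bar yu)(1-ju)\big).
\end{equation}

If $\bar y<y(x)$, take $j=1$. The weight vanishes unless $u\le0$, and there $v'(x+\bar yu)\ge v'(x+y(x)u)$. Since $g(x,y(x))=0$, the right side of (\ref{mid}) is at least $\tilde v'(x)$.

If $\bar y\ge y(x)$, take $j=0$. The function $y\mapsto Ev'(x+yu)$ is convex, and for $y\ge0$ it is at least $v'(x+y\mu)\ge v'(x)$. It is therefore non-decreasing on $[0,\infty[$. Again the right side of (\ref{mid}) is at least $\tilde v'(x)$. Being continuous and midpoint convex, $\tilde v'$ is convex. \eop

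\begin{lemma}\label{L7}
Let $\eta$ maximize $E(K(n))$ under ($c_4'$) and $\eta\ge0$, and let $m_t$ be its mean equities. For each $s<n$ there is a number $\beta_s\ge m_{s+1}$ such that, almost surely,
\[
a(\beta_s-K(s))_+\le\eta(s)\le(\beta_s-K(s))_+ .
\]
\end{lemma}
Proof: Freeze $\eta(0),\ldots,\eta(s-1)$. The rest of $\eta$ solves a convex problem on the cone of non-negative portfolios, with finitely many real-valued constraints. Separation in finite dimension (the Fritz John conditions) gives numbers $\lambda_t,\nu_t\ge0$, not all zero, such that it minimizes on this cone
\[
\sum_{s<t\le n}\big(\lambda_tV(K(t))-2\nu_tE(K(t))\big).
\]
Here $\nu_n$ includes the multiplier of the objective.

The minimum is finite and $\mu>0$. So $\nu_t>0$ implies $\lambda_{t'}>0$ for some $t'\ge t$, since otherwise we could let $\eta(t-1)\to\infty$. Hence there is a last date $k>s$ with $\lambda_k>0$, and $\nu_t=0$ for $t>k$.

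Every portfolio satisfies $V(K(t))\le E((K(t)-m_t)^2)$, with equality for $\eta$. Thus $\eta$ also minimizes
\[
\sum_{s<t\le k}Ef_t(K(t)),\qquad f_t(x)=\lambda_t(x-m_t)^2-2\nu_tx .
\]
Define $v_k=f_k$ and $v_t=f_t+\tilde v_{t+1}$ for $s<t<k$. By Lemma \ref{L6}, all these functions belong to $\mathcal V$. The criterion equals
\[
E\tilde v_{s+1}(K(s))+\sum_{s\le t<k}E\big(v_{t+1}(K(t+1))-\tilde v_{t+1}(K(t))\big).
\]
Each term of the last sum is non-negative. It vanishes exactly when $\eta(t)$ is the minimizer of Lemma \ref{L6} for $v_{t+1}$ at $K(t)$. This feedback has linear growth, so it is admissible, and $\eta$ must follow it.

The formula for $\tilde v'$ now gives $E\tilde v_{t+1}'(K(t))=Ev_{t+1}'(K(t+1))$. Therefore
\[
Ev_{s+1}'(K(s+1))=\sum_{s<t\le k}Ef_t'(K(t))=-2\sum_{s<t\le k}\nu_t\le0 .
\]
By Jensen's inequality $v_{s+1}'(m_{s+1})\le0$. So the zero $\beta_s$ of $v'_{s+1}$ is at least $m_{s+1}$, and Lemma \ref{L6} gives the bounds on $\eta(s)$. \eop

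\noindent\textbf{Proof of Theorem \ref{Th3}} \emph{Lower bound.} Take $r_t=(\epsilon/Cn)^{1/\alpha}$ for $t<n$, with $C$ as in (\ref{max}). Then $\Psi(\eta^r)\le\epsilon$. The numbers $b_0,\ldots,b_{n-1}$ increase, $b_0>K(0)$, and
\[
b_{t+1}-K(t+1)=A_{t+1}(b_t-K(t))+b_{t+1}-b_t .
\]
As $A>0$, it follows that $\eta^r(t)\ge0$ for $t<n$. By Lemma \ref{L1}, $\eta^r$ is the only feasible portfolio of a calibration with $c(t)=0$. It has $\log m_n\ge C_\epsilon^{-1}n^{1-1/\alpha}$.

\emph{Upper bound.} Let $\eta$ be as in Lemma \ref{L7}, with $\Psi(\eta)\le\epsilon$. Put again $Z_t=1-K(t)/m_t$. We have
\[
m_{t+1}-m_t=\mu E(\eta(t))\ge(1-\rho)(\beta_t-m_t),
\]
so $\beta_t\le m_{t+1}/(1-\rho)$. Since $u\le1$, also $K(t+1)\le\max(K(t),\beta_t)$. By induction, $K(t)\le m_t/(1-\rho)$.

Fix $\lambda>1$ with $p_1=P(A\ge\lambda)>0$. On $\{A_{k+1}\ge\lambda\}$, the lower bound of Lemma \ref{L7} gives
\begin{equation}\label{loss}
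m_t-K(k+1)\ge\lambda(m_t-K(k))\qquad(t\le k+1).
\end{equation}
With $t=k+1$ this yields $K(k+1)\le\lambda m_k/(1-\rho)-(\lambda-1)m_{k+1}$. So $\epsilon<p_1$ implies $r_k\le C$ for all $k$.

Fix $M$ with $\lambda^M\ge2$. Since the $r_k$ are bounded, we may suppose $n'=n-M>0$. Let $\sigma=\inf\{t\le n\,|\,Z_t>1/2\}$. By (\ref{loss}), $M$ consecutive values $A_k\ge\lambda$ just after $\sigma$ cause ruin. Hence
\[
\epsilon_1:=P(\sigma\le n')\le\epsilon/p_1^M .
\]
On $\{t<\sigma\}$ we have $K(t)\ge0$ and $\eta(t)\le\beta_t\le m_{t+1}/(1-\rho)$. As $u$ is bounded, $Z_{t+1}\le C$ on this event.

Put $d_t=r_t/(2(1+r_t))$ and
\[
X_t=1-K(t)/m_{t+1}=(1-2d_t)Z_t+2d_t .
\]
Then $Z_{t+1}=X_t-y_t(1-A_{t+1})$, where $y_t=\eta(t)/(am_{t+1})\ge X_t$ by Lemma \ref{L7}. On $\{t<\sigma\}$ we have $X_t\ge Z_t+d_t$. There (\ref{el1}) and (\ref{el2}) give
\[
E\big((Z_{t+1})_+^\alpha\,|\,\cF_t\big)\ge(Z_t)_+^\alpha+d_t^\alpha+\alpha d_t^{\alpha-1}Z_t .
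\]
Let $D_t$ be the positive part of $E(Z_t;\,\sigma\le t)=-E(Z_t;\,t<\sigma)$. From now on, norms are taken over $0\le t<n'$. Summing the last inequality up to $\min(\sigma,n')$ gives
\begin{equation}\label{pos}
C\ge(1-\epsilon_1)\|d\|^\alpha-\alpha\|d\|^{\alpha-1}\|D\| .
\end{equation}

To bound $D$, note that $E(Z_{t+1}|\cF_t)=X_t-(1-\rho)y_t\le\rho X_t$. Separating the events $\{\sigma\le t\}$ and $\{\sigma=t+1\}$, we obtain
\[
D_{t+1}\le\rho D_t+2\epsilon_1d_t+CP(\sigma=t+1),\qquad D_0=0 .
\]
Hence $\|D\|\le(2\epsilon_1\|d\|+C)/(1-\rho)$.

Choose $\epsilon_0<p_1$ so small that $\epsilon_0p_1^{-M}(1+2\alpha/(1-\rho))\le1/2$. For $\epsilon\le\epsilon_0$, inequality (\ref{pos}) becomes $\|d\|^\alpha\le C+C\|d\|^{\alpha-1}$. Thus $\|d\|\le C$. Since the $r_t$ are bounded, $r_t\le Cd_t$, and H\"older's inequality gives
\[
\log m_n\le\sum_{t<n}r_t\le CM+C\|d\|\,n^{1-1/\alpha}\le Cn^{1-1/\alpha}.
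\]
This is the required upper bound. \eop

\begin{thebibliography}{99}
\bibitem{BDZ} D. Buraczewski, E. Damek and J. Zienkiewicz, \emph{On the Kesten--Goldie constant}, J. Difference Equ. Appl. \textbf{22} (2016).
\bibitem{B} D. L. Burkholder, \emph{Martingale transforms}, Ann. Math. Statist. \textbf{37} (1966), 1494--1504.
\bibitem{C} A. Cairns, \emph{Some notes on the dynamics and optimal control of stochastic pension fund models in continuous time}, ASTIN Bull. \textbf{30} (2000), 19--55.
\bibitem{CM} J. F. Collamore and S. Mentemeier, \emph{Large excursions and conditioned laws for recursive sequences generated by random matrices}, Ann. Probab. \textbf{46} (2018); arXiv:1608.05175.
\bibitem{CLL} X. Cui, X. Li and D. Li, \emph{Unified framework of mean-field formulations for optimal multi-period mean-variance portfolio selection}, IEEE Trans. Automat. Control \textbf{59} (2014); arXiv:1303.1064.
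\bibitem{G} C. M. Goldie, \emph{Implicit renewal theory and tails of solutions of random equations}, Ann. Appl. Probab. \textbf{1} (1991), 126--166.
\bibitem{HRRV} L. de Haan, S. I. Resnick, H. Rootz\'en and C. G. de Vries, \emph{Extremal behaviour of solutions to a stochastic difference equation with applications to ARCH processes}, Stochastic Process. Appl. \textbf{32} (1989), 213--224.
\bibitem{K} H. Kesten, \emph{Random difference equations and renewal theory for products of random matrices}, Acta Math. \textbf{131} (1973), 207--248.
\bibitem{LN} D. Li and W.-L. Ng, \emph{Optimal dynamic portfolio selection: multiperiod mean-variance formulation}, Math. Finance \textbf{10} (2000), 387--406.
\bibitem{O} I. Owadally, \emph{Tail risk in pension funds: an analysis using ARCH models and bilinear processes}, Rev. Quant. Finance Account. \textbf{43} (2014), 301--331.
\bibitem{T1} E. Taflin, \emph{Equity allocation and portfolio selection in insurance}, Insurance Math. Econom. \textbf{27} (2000), 65--81. Theorem numbers refer to the arXiv version of July 1999.
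\bibitem{T2} E. Taflin, \emph{Equity allocation and portfolio selection in insurance: a simplified portfolio model}, arXiv:math/9907142.
\bibitem{WLL} X. Wu, X. Li and Z. Li, \emph{A mean-field formulation for multi-period asset-liability mean-variance portfolio selection with probability constraints}, J. Ind. Manag. Optim. \textbf{14} (2018), 249--265.
\bibitem{ZLW} S.-S. Zhu, D. Li and S.-Y. Wang, \emph{Risk control over bankruptcy in dynamic portfolio selection: a generalized mean-variance formulation}, IEEE Trans. Automat. Control \textbf{49} (2004), 447--457.
\end{thebibliography}
\end{document}
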